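# Identifiable Thought Structure Need Not Be Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng et al. (2025) show that, under a spanning and a no-cancellation assumption, an $\ell_0$ penalty on the decoder Jacobian determines which agents share which latent thoughts. We prove that these assumptions do not suffice for learning that structure. We construct noiseless three-agent models that satisfy them, and in which two of the agents share either nothing or all but a constant number of the thoughts. No test tells the two cases apart consistently, even pointwise and with unlimited computation. No algorithm converges to the right answer on every instance, even when given the data distribution as an explicit polynomial image of a Gaussian. With uniformly bounded derivatives on a bounded domain, the question is still undecidable. Finally, deciding whether Jacobian sparsity identifies the structure of a given rational polynomial generator is $\Pi^1_1$-complete, so no arithmetical criterion is both necessary and sufficient. These are worst-case results, with identifiability defined among $C^2$ decoders that reconstruct the whole data manifold. All follow from one construction, in which the ambiguity of private thoughts simulates a system of functional equations.

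## 1 Introduction

Thought communication (Zheng et al., 2025) extracts latent variables from the states of several agents and routes each variable to the agents that hold it. The method therefore needs to know who holds what. Its justification is an identifiability theorem: all sufficiently sparse decoders of the data have the same dependency structure. Related guarantees have been developed for general latent variable models (Matthes et al., 2026; Zheng et al., 2026a,b).

Three improvements suggest themselves. One would like an estimator that finds the structure as the sample grows, an algorithm that computes it, and a checkable condition that says exactly when sparsity works. This leads to our question:

<p align="center"><i>If the data determine the structure of thoughts, can that structure be found?</i></p>

In general it cannot, and none of the three improvements is available without further assumptions. The obstacle is that a private thought can be shifted by an arbitrary function of shared thoughts without changing what its owner depends on. A well-chosen shift may nevertheless remove a dependency of another agent. Looking for the sparsest decoder thus means solving equations for unknown functions.

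**Contributions:** We turn systems of functional equations into three-agent models whose sparsest structure is unique and records whether the system is solvable (Theorem 1). This requires all continuous solutions to be smooth. If there is at most one solution, the model also satisfies the assumptions of Zheng et al. (2025).

*Statistically*, no test for sharing is pointwise consistent over the models satisfying those assumptions (Theorem 2).

*Computationally*, sharing in such models cannot be computed in the limit from an exact polynomial description of the data. It remains undecidable under uniform derivative bounds (Theorem 3). We also give matching upper and lower bounds on the complexity of recognizing identifiable polynomial generators (Theorem 4).

## 2 Problem Formulation

**Data-generating process.** The concatenated agent states are $H=f(Z)\in\mathbb R^{n_h}$. The thoughts $Z$ have positive density on an open set $\Omega\subseteq\mathbb R^d$, and $f$ is a $C^2$ embedding of $\Omega$. The coordinates of $H$, which we call rows, are partitioned among the agents. Smooth means $C^\infty$.

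An *explanation* of $f$ is a map $\hat f=f\circ y^{-1}$, where the *chart* $y$ is a $C^2$ diffeomorphism from $\Omega$ onto an open subset of $\mathbb R^d$. Its thoughts are $\hat Z=y(Z)$, so it generates the same data. These are the competitors used in the proofs of Zheng et al. (2025).

**The structure of thoughts.** Put $B(J_f)_{ij}=1$ if $\partial_jf_i\not\equiv0$, and $0$ otherwise. Let $\|J_f\|_0$ count the ones. An agent *holds* thought $j$ if one of its rows depends on it.

Call $f$ *identifiable* if every explanation with $\|J_{\hat f}\|_0\le\|J_f\|_0$ has the pattern $B(J_f)$, up to a permutation of columns. Call $f$ *admissible* if:

- **(A1) Spanning.** The gradients of each $f_i$ span the coordinate subspace given by row $i$ of $B(J_f)$.
- **(A2) No cancellation.** For every explanation with $\|J_{\hat f}\|_0\le\|J_f\|_0$, the matrix $M=J_{f^{-1}\circ\hat f}$ satisfies
$$B(J_f)_{ij}=B(M)_{jl}=1\ \Longrightarrow\ B(J_{\hat f})_{il}=1.$$

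These conditions give the assumptions of Zheng et al. (2025) against all sparse competitors at once. Admissible generators are identifiable by their argument: $M$ has a nonzero generalized diagonal, so (A2) embeds one pattern in the other, and counting forces equality.

If $f$ has closed image, that image is the support of $H$. Among admissible models with closed image, the structure is therefore a function of the law of $H$.

***Example 1.*** Let two agents hold $(z_1,z_2)$ and $(z_2,z_3)$, and let each row be the squared distance from the agent's thoughts to a fixed point. The chart $(z_1-u(z_2),z_2,z_3)$ has the same pattern for every smooth $u$. Functions like $u$ will be our unknowns.

**Constrained systems.** Let $I$ be $\mathbb R$ or $(-\frac12,\frac12)$. A *system* is a finite list of equations
$$P_i\big(x,u_1(x_{A_1}),\dots,u_q(x_{A_q})\big)=0\qquad\text{for all }x\in I^m.$$
Each $P_i$ is a polynomial in $u$ whose coefficients are smooth in $x$. Each unknown $u_j$ may depend only on the variables indexed by $A_j$. A *solution* is a continuous solution. The system is *regular* if all its solutions are smooth.

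## 3 Impossibility Theory

We first state the simulation theorem and then its consequences. Section 4 gives the construction, and Appendix A contains the proofs.

### 3.1 Simulating Equations by Thoughts

**Theorem 1 (Simulation).** *For every regular system and every $K\ge1$, there is a smooth three-agent embedding $F:I^d\to\mathbb R^{n_h}$, with $d-K$ independent of $K$, such that:*

1. *All sparsest explanations of $F$ have the same pattern up to relabeling. In it, Agent 1 holds exactly $K$ thoughts. Agent 2 holds none of them if the system is solvable, and all of them otherwise.*
2. *$F$ is identifiable if and only if the system has no solution.*
3. *If the system has at most one solution, some smooth sparsest explanation $f$ is admissible. When $I=\mathbb R$, it has domain $\mathbb R^d$ and closed image.*

*If the $P_i$ are rational polynomials in $x$, $u$ and a parameter $\theta$, then $F$ is a rational polynomial in $(z,\theta)$ that can be computed from them.*

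**Interpretation and discussion.** The explicit map $F$ describes the data, while $f$ is the ground truth to be recovered. All minimizers of the penalty agree on the structure. To say what they agree on, however, one must decide whether the system is solvable.

An *all-or-none model* will mean a smooth admissible three-agent model in which Agent 1 holds $K$ thoughts and Agent 2 holds all or none of them. The *sharing problem* is to say which. Below, $K\ge1$ is arbitrary and $d-K$ is an absolute constant. For large $K$, a wrong answer thus misclassifies nearly every thought.

### 3.2 No *Consistent* Estimator

A *test* is a sequence of Borel functions $\delta_k$ of $k$ independent samples of $H$, giving the probability of answering "all". It is *consistent* on a family if, under each fixed model, its error probability tends to zero.

**Theorem 2 (Statistical impossibility).** *There are two families of all-or-none models on $\mathbb R^d$ with closed images, on neither of which any test is consistent:*

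1. *a family whose laws form a compact set in total variation;*
2. *a family whose laws are those of $F(G,\theta)$, where $G$ is standard Gaussian, $F$ is one fixed rational polynomial, and $\theta$ ranges over a subset of $[0,1]$.*

**Interpretation and discussion.** Slow convergence is familiar in structure learning. For example, causal discovery under faithfulness has pointwise consistent procedures but no uniformly consistent ones (Robins et al., 2003). Here pointwise consistency fails too, although the law determines the answer. The theorem covers every measurable method, including an $\ell_1$-regularized autoencoder with any tuning schedule.

### 3.3 No *Convergent* Algorithm

**Theorem 3 (Computational impossibility).** *Each statement below holds for a computable sequence $(F_e)_{e\in\mathbb N}$ of rational polynomial maps of fixed dimensions and bounded degree, each having an all-or-none explanation $f_e$.*

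1. *The maps are defined on $\mathbb R^d$, and no algorithm given $e$ produces a sequence of answers to the sharing problem that is eventually correct for every $e$.*
2. *The maps are defined on $(-\frac12,\frac12)^d$, and the sharing problem is undecidable. Moreover, uniformly in $e$, the domain of $f_e$ and its derivatives of each order are bounded, and the singular values of $J_{f_e}$ are bounded away from zero.*

**Interpretation and discussion.** The algorithm has an exact description of the data, so sampling error plays no role. Part 1 covers training procedures that run forever and never certify their answer. Part 2 shows that, for procedures that must halt, neither behavior at infinity nor poor conditioning is needed for the obstruction.

### 3.4 No *Complete* Criterion

A property is *arithmetical* if it can be expressed by finitely many integer quantifiers over a decidable predicate. It is $\Pi^1_1$ if one may also prefix a universal quantifier over integer sequences.

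**Theorem 4 (Complexity of identifiability).** *Deciding whether a rational polynomial embedding $\mathbb R^d\to\mathbb R^{n_h}$ is identifiable is $\Pi^1_1$-complete. Hardness holds for some fixed $d$, $n_h$ and bound on the degree.*

**Interpretation and discussion.** A $\Pi^1_1$-complete property is not arithmetical (Rogers, 1967). For polynomial generators, computable graph conditions and rank conditions on derivatives are arithmetical, even when they quantify over all orders of derivatives. No finite combination of such conditions characterizes identifiability.

### 3.5 Discussion on Theoretical Contribution

For linear generators and linear changes of coordinates, finding the sparsest explanation is NP-hard (McCormick, 1983) but decidable. To our knowledge, no earlier result rules out pointwise estimation, computation, or a complete criterion for nonlinear Jacobian sparsity. The main new step is Theorem 1. It controls every $C^2$ chart, excludes ties between patterns, and keeps the hard instances inside the assumptions of the identifiability theorem.

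## 4 Turning Equations into Agents

### 4.1 Packing the Equations

Introduce unknowns for products, depending on all of $x$, until every equation has degree at most two in $u$. Add one more unknown, numbered $u_1$, with the equation $u_1=1$. These steps preserve regularity and the number of solutions.

To each equation $c+\sum c_ju_j+\sum c_{jk}u_ju_k=0$, associate the bilinear form
$$c\,\xi_0\eta_0+\sum c_j\xi_j\eta_0+\sum c_{jk}\xi_j\eta_k.$$
Include also the forms $\xi_j\eta_0-\xi_0\eta_j$ for $j\in[q]$. Multiply each form by its own new variable and add the results. Append the new variables to $x$, but to no $A_j$. Call the sum $Q(\xi_0,\xi;\eta_0,\eta)$, suppressing its dependence on $x$. For continuous functions $a_j,b_j$ of $x_{A_j}$,
$$Q(1,a;1,b)\equiv0\iff a=b\text{ and }a\text{ is a solution}.\tag{1}$$

### 4.2 Anchoring the Thoughts

The vector $z$ consists of the following thoughts. Each thought $j$ comes with a set $V(j)$ of thoughts with which it will be allowed to mix.

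| Thought | Set $V$ |
|---|---|
| each $x_l$, a scalar $r$, each of $s_1,\dots,s_K$, each tag $t_i$ | itself |
| each $\alpha_j$ and each $\alpha'_j$, for $j\in[q]$ | itself, $r$, $x_{A_j}$ |
| each $\beta_j$ and each $\beta'_j$, for $j\in[q]$ | itself, $s_1,\dots,s_K$, $x_{A_j}$ |
| a scalar $\gamma$ | all thoughts except the tags |

The number of tags is fixed in §4.3. Let $N=d(d+1)+(2K+5)d+1$. For each $V=V(j)$, give $F$ an *anchor block* of $N$ rows
$$\|z_V-p_i\|^2,\qquad p_i=(\tau_i,\tau_i^2,\dots,\tau_i^{|V|}),\quad\tau_i=\frac{i}{3N},\quad i\in[N].$$
An affine hyperplane contains at most $|V|$ of these centers, since a nonzero polynomial of degree at most $|V|$ has at most $|V|$ roots.

### 4.3 Probing the Ambiguity

Write $\bar s=\sum_is_i$ and $\kappa=(x,\alpha-\alpha',\beta-\beta')$. Define three vectors of equal length:
$$\varphi_1=(\kappa,\bar s,\gamma),\qquad\varphi_2=\big(\kappa,r,\gamma-Q(r,\alpha;\bar s,\beta)\big),\qquad\varphi_3=(\kappa,\bar s,\gamma+\|\alpha\|^2).$$
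Let the tag vector $t$ have that length too. The remaining rows of $F$ are the *probes*: $2K+2$ copies of $\langle t,\varphi_1\rangle$, two copies of $\langle t,\varphi_2\rangle$, and one copy of $\langle t,\varphi_3\rangle$.

Agent 1 consists of the anchor blocks of $s_1,\dots,s_K$. Agent 2 consists of the two copies of $\langle t,\varphi_2\rangle$. Agent 3 has all other rows.

***Remark 1.*** Requiring that a row not depend on an estimated thought is a linear condition on the corresponding coordinate vector field. The nonlinearity needed for (1) comes from the fact that coordinate vector fields commute.

## 5 Related Works

**Identifiability through sparsity.** The assumptions above descend from Lachapelle et al. (2022) and Zheng et al. (2022). Zheng et al. (2026a) extend the multiagent theory to general sets of observations. Matthes et al. (2026) give sufficient conditions that include a sparsity gap, and Zheng et al. (2026b) prove recovery and stability when the remaining ambiguity is a rotation. Li and Hu (2027) find empirically that private labels depend on seeds and thresholds. We do not claim that our examples explain those findings.

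**Limits of estimation and decision.** Maclaren and Nicholson (2019) discuss the gap between identifiability and estimability. Dembo and Peres (1994) study topological obstructions to testing, of the kind used in Theorem 2(1). Conditional independence implication is undecidable (Li, 2023), and an identifiability problem for hidden Markov models is $\forall\mathbb R$-hard (Zubia and Jansen, 2026).

**Encoding computation in equations.** Our tools for building hard systems are largely classical. Expressing derivatives through unknowns with restricted variables goes back to Becker (1977); see also Popescu and Rond (2017). Gluing flat solutions of a differential equation is an idea of Rubel (1981). Our machines are a variant of those of Blum et al. (1989), and the equation behind Theorem 3(2) is adapted from Denef and Lipshitz (1984).

## 6 Conclusion

Assumptions that determine who shares which thoughts can leave that structure impossible to estimate or compute. A general learning guarantee must assume more.

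The results have *limitations*. Our models are specially designed, their thoughts may be dependent, and we make no claim about generic generators or actual language models. Theorems 1 and 4 concern the $\ell_0$ penalty and exact reconstruction on the whole data manifold. Only Theorem 3(2) imposes uniform derivative bounds, and it does not exclude convergence in the limit.

## References

- J. Becker. A counterexample to Artin approximation with respect to subrings. *Math. Ann.*, 1977.
- L. Blum, M. Shub, S. Smale. On a theory of computation and complexity over the real numbers. *Bull. AMS*, 1989.
- A. Dembo, Y. Peres. A topological criterion for hypothesis testing. *Ann. Statist.*, 1994.
- J. Denef, L. Lipshitz. Power series solutions of algebraic differential equations. *Math. Ann.*, 1984.
- A. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
- S. Lachapelle et al. Disentanglement via mechanism sparsity regularization. *CLeaR*, 2022.
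- C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Trans. Inf. Theory*, 2023.
- W. Li, X. Hu. Understanding hidden-state structure for latent communication in multi-agent LLMs. arXiv:2612.49102, 2027.
- O. Maclaren, R. Nicholson. What can be estimated? Identifiability, estimability, causal inference and ill-posed inverse problems. arXiv, 2019.
- Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
- S. Matthes, Z. Han, H. Shen. Mechanistic independence. *ICLR*, 2026. arXiv:2509.22196.
- S. T. McCormick. *A Combinatorial Approach to Some Sparse Matrix Problems*. PhD thesis, Stanford, 1983.
- M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
- D. Popescu, G. Rond. Remarks on Artin approximation with constraints. arXiv:1707.08346, 2017.
- J. Robins, R. Scheines, P. Spirtes, L. Wasserman. Uniform consistency in causal inference. *Biometrika*, 2003.
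- H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.
- L. Rubel. A universal differential equation. *Bull. AMS*, 1981.
- Y. Zheng, I. Ng, K. Zhang. On the identifiability of nonlinear ICA: sparsity and beyond. *NeurIPS*, 2022.
- Y. Zheng, Z. Zhao, Z. Li, Y. Xie, M. Gao, L. Zhang, K. Zhang. Thought communication in multiagent collaboration. *NeurIPS*, 2025.
- Y. Zheng, Z. Li, S. Fan, A. G. Wilson, K. Zhang. Diverse dictionary learning. *ICLR*, 2026a. arXiv:2604.17568.
- Y. Zheng, D. Klindt, R. Balestriero, B. Schölkopf. DSReg: provably recovering individual world latents without reconstruction. arXiv:2610.09457, 2026b.
- M. Zubia, N. Jansen. On the computational complexity of hidden Markov model identification. arXiv:2610.09104, 2026.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Differences of rows in an anchor block are affine in $z_V$ and determine it. Hence $F$ has an affine left inverse $L$ and is an embedding. When $I=\mathbb R$, its image $\{h:F(Lh)=h\}$ is closed. The claims about dimension and polynomial dependence are immediate from the construction.

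For a chart $y$, regard $v_l=\partial/\partial y_l$ as a $C^1$ vector field on $I^d$. A row $R$ depends on $y_l$ exactly when $v_lR\not\equiv0$. The *cost* of a set of rows is their total number of dependencies. For a set $W$ of thoughts, put
$$D(W)=\{l:v_lz_W\not\equiv0\}.$$
The matrix $(v_lz_j)$ is invertible, so $|D(W)|\ge|W|$.

**Lemma 1 (Anchors).** *Consider an anchor block with $|V|=k$. If $|D(V)|=k$, each of its rows has support exactly $D(V)$. Otherwise the block costs at least $Nk+N-k(k+1)$.*

*Proof.* Every row has support inside $D(V)$. Suppose $|D(V)|=k$. The $k\times k$ matrix with columns $v_lz_V$, $l\in D(V)$, is invertible everywhere, so none of these columns ever vanishes. If $v_l\|z_V-p_i\|^2\equiv0$ for such an $l$, then an integral curve of $v_l$ starting in $\{z_V=p_i\}$ stays in that set. This contradicts $v_lz_V\ne0$.

Suppose instead that $|D(V)|\ge k+1$. For each $l\in D(V)$, choose a point where $v_lz_V\neq0$. There, the equation $\langle z_V-p_i,v_lz_V\rangle=0$ confines $p_i$ to a hyperplane. So at least $N-k$ rows depend on $y_l$, and the cost is at least $(k+1)(N-k)$. ∎

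Call a chart *tight* if $|D(V(j))|=|V(j)|$ for all $j$. The identity is tight, and the probes never cost more than $(2K+5)d$. By Lemma 1 and the choice of $N$, every sparsest chart is tight.

**Lemma 2 (Tight charts).** *A chart is tight if and only if, after relabeling, each $y_j$ is a function of $z_{V(j)}$. In that case, $v_lz_j\equiv0$ for $l\notin V(j)$, each $v_lz_j$ is a function of $z_{V(j)}$, and $v_jz_j$ never vanishes.*

*Proof.* The table shows that $k\in V(j)\setminus\{j\}$ implies $V(k)\subseteq V(j)\setminus\{j\}$. Given a tight chart, we define labels $\pi(j)$ with $D(V(j))=\pi(V(j))$ by induction on $|V(j)|$.

Put $W=V(j)\setminus\{j\}$. By induction, $D(W)=\bigcup_{k\in W}D(V(k))=\pi(W)$. This set has at most $|W|$ elements, hence exactly $|W|$. Thus $D(V(j))$ has one further element, which we call $\pi(j)$. The image of $\pi$ is $D([d])=[d]$, so $\pi$ is a permutation. Relabel to make it the identity.

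Now $dz_{V(j)}$ and $dy_{V(j)}$ span the same space at every point. Since $I^d$ is a box, $y_j$ is a function of $z_{V(j)}$.

Conversely, suppose every $y_j$ is a function of $z_{V(j)}$. Then $J_y$ is triangular when the thoughts are ordered by $|V(j)|$. The rows of $J_y^{-1}$ indexed by $V(j)$ consist of the inverse of $\partial y_{V(j)}/\partial z_{V(j)}$, padded with zeros. This gives tightness and the remaining claims. ∎

We use these labels from now on. We also normalize $y_j=z_j$ whenever $V(j)=\{j\}$. This is a componentwise change of coordinates and affects no pattern.

**Step 1: The pattern of a tight chart.** By Lemma 2, the field of a tag moves only that tag. No component of any $\varphi_k$ is identically zero, so every probe depends on every tag.

For any other index $l$, we have $v_l\langle t,\varphi_k\rangle=\langle t,v_l\varphi_k\rangle$, and $v_l\varphi_k$ does not involve $t$. The probe therefore depends on $y_l$ exactly when $v_l\varphi_k\not\equiv0$.

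Most of these dependencies are forced:

- The fields of $x,\alpha,\alpha',\beta,\beta'$ all move $\kappa$. For example, $v_{\alpha_j}(\alpha_j-\alpha_j')=v_{\alpha_j}\alpha_j\ne0$.
- The field $v_\gamma$ moves only $\gamma$, so it moves the last component of each $\varphi_k$.
- The field $v_r$ moves $\varphi_2$, and each $v_{s_i}$ moves $\varphi_1$ and $\varphi_3$.

The pattern is thus determined by which of the following conditions hold:
$$C_1:\ v_r\varphi_1\equiv0,\qquad C_{2,i}:\ v_{s_i}\varphi_2\equiv0,\qquad C_3:\ v_r\varphi_3\equiv0.$$
The total cost is a constant minus the *saving*
$$(2K+2)\,\mathbf 1[C_1]+2\sum_{i=1}^K\mathbf 1[C_{2,i}]+\mathbf 1[C_3].$$
The identity satisfies $C_1$ and $C_3$, so it saves at least $2K+3$. A chart violating $C_1$ saves at most $2K+1$. Hence every sparsest chart satisfies $C_1$.

**Step 2: Removing a dependency yields a solution.** Assume $C_1$. Then $v_r\gamma=0$, and $a_j:=v_r\alpha_j$ equals $v_r\alpha_j'$. By Lemma 2, $a_j$ is a function of $(\alpha_j,r,x_{A_j})$ and also of $(\alpha'_j,r,x_{A_j})$. It therefore depends only on $(r,x_{A_j})$, and
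$$v_r=\partial_r+\sum_ja_j(\partial_{\alpha_j}+\partial_{\alpha_j'}).\tag{2}$$
Since $v_r\|\alpha\|^2=2\sum_ja_j\alpha_j$, condition $C_3$ holds exactly when $a\equiv0$.

Assume also $C_{2,i}$. The same reasoning gives functions $b_j(s,x_{A_j})$ with
$$v_{s_i}=\partial_{s_i}+\sum_jb_j(\partial_{\beta_j}+\partial_{\beta'_j})+Q(r,\alpha;1,b)\,\partial_\gamma.\tag{3}$$
As $\gamma$ is a $C^2$ function of $y$, its mixed partial derivatives agree. Therefore
$$0=v_{s_i}v_r\gamma=v_rv_{s_i}\gamma=Q(1,a;1,b).$$
By (1), for all $r$ and $s$, the tuples $a(r,\cdot)$ and $b(s,\cdot)$ are equal and solve the system. In particular $a_1=1$, so $C_3$ fails.

**Step 3: A solution removes all $K$ dependencies.** Let $u$ be a solution, which is smooth by regularity. Keep $x,r,s,t$ and put
$$y_\alpha=\alpha-ru,\quad y_{\alpha'}=\alpha'-ru,\quad y_\beta=\beta-\bar su,\quad y_{\beta'}=\beta'-\bar su,\quad y_\gamma=\gamma-\bar s\,Q(0,y_\alpha;1,u).\tag{4}$$
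This map is triangular with unit diagonal and has an explicit smooth inverse. It is a tight chart, and it is onto $\mathbb R^d$ when $I=\mathbb R$. Bilinearity and $Q(1,u;1,u)=0$ give
$$\kappa=(x,y_\alpha-y_{\alpha'},y_\beta-y_{\beta'}),\qquad\gamma=y_\gamma+\bar s\,Q(0,y_\alpha;1,u),$$
$$\gamma-Q(r,\alpha;\bar s,\beta)=y_\gamma-Q(0,y_\alpha;0,y_\beta)-r\,Q(1,u;0,y_\beta).$$
In this chart, $\varphi_1$ does not involve $r$ and $\varphi_2$ does not involve $s$. So $C_1$ and every $C_{2,i}$ hold.

**Step 4: Parts 1 and 2.** If there is no solution, Step 2 shows that the largest saving is $2K+3$. It is attained exactly when $C_1$ and $C_3$ hold, and then no $C_{2,i}$ holds. The identity attains it.

If there is a solution, the largest saving is $4K+2$. It is attained exactly when $C_1$ and all $C_{2,i}$ hold, and then $C_3$ fails. The identity saves only $2K+3<4K+2$.

In both cases Agent 1 holds exactly $s_1,\dots,s_K$, and Agent 2 holds $s_i$ exactly when $C_{2,i}$ fails. This proves Parts 1 and 2.

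**Step 5: Assumption (A2).** Suppose there is at most one solution. Let $y$ be the identity if there is none, and (4) otherwise. Put $f=F\circ y^{-1}$.

Any competitor in (A2) comes from a sparsest chart $\hat y$, whose fields we call $\hat v_l$. Both charts have the same pattern, and $M_{jl}=\hat v_ly_j$. We must show that $\hat v_ly_j\equiv0$ whenever some row depends on $j$ but not on $l$.

For an anchor row with set $V$, the coordinate $y_j$ is a function of $z_V$, and $\hat v_lz_V=0$.

For a probe, it suffices to show $\hat v_l=v_l$, because $j\ne l$. If there is no solution, then $l=r$, and both fields equal $\partial_r$ by (2) and $C_3$. If $u$ is the unique solution, then $l$ is $r$ or some $s_i$. Step 2 forces $a=b=u$ in both charts, so (2) and (3) give $\hat v_l=v_l$.

**Step 6: Assumption (A1).** Componentwise changes of coordinates preserve patterns and (A2). We use one to obtain (A1).

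For every $(i,j)$ with $B(J_f)_{ij}=1$, choose a point $p^{ij}$ where $\partial_jf_i\ne0$. These choices range over open sets, so we may take their $l$-th coordinates to be distinct, for every $l$. By interpolation, choose a polynomial $g_l$ with $g_l(p_l^{ij})=0$ if $l=j$, and $g_l(p_l^{ij})=1$ otherwise. For $\varepsilon>0$, replace each $y_l$ by
$$y_l+\varepsilon\int_0^{y_l}g_l(\tau)^2\,d\tau,$$
which is a diffeomorphism of $\mathbb R$.

At $p^{ij}$, this leaves $\partial_jf_i$ unchanged and divides every other partial derivative by $1+\varepsilon$. Fix $i$, and form the square matrix of the gradients at the points $p^{ij}$, restricted to the support of row $i$. Its determinant is a polynomial in $1/(1+\varepsilon)$ with nonzero constant term. Hence (A1) holds for all but finitely many $\varepsilon$. This proves Part 3. ∎

### A.2 Encoding Computation

**Derivatives and compositions.** Reserve a variable $x_0$. Let unknowns $g,h$ depend on $x_A$, where $l\in A$ and $0\notin A$. Introduce new unknowns $\bar g(x_0,x_{A\setminus\{l\}})$ and $w(x_0,x_A)$, and impose
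$$\bar g-g=(x_0-x_l)h+(x_0-x_l)^2w.\tag{5}$$
Setting $x_0=x_l$ shows that $\bar g$ is $g$ with $x_l$ replaced by $x_0$. Dividing by $x_0-x_l$ and taking a limit then gives $h=\partial_lg$.

When $I=\mathbb R$ and $g,h,k$ depend on $x_1$ alone, obtain $\bar g(x_0)$ from an instance of (5) with a new derivative unknown, and impose
$$\bar g(x_0)-k(x_1)=(x_0-h(x_1))\,w(x_0,x_1)\tag{6}$$
with a new $w$. Setting $x_0=h(x_1)$ gives $k=g\circ h$.

In both equations, $w$ is determined on a dense set and hence unique. Conversely, if the functions are smooth and the stated relation holds, Taylor's formula with integral remainder supplies a smooth $w$.

We may therefore write systems using differentiation and composition. If all solutions of the written equations are smooth, the resulting system is regular and its solutions correspond bijectively to theirs.

**Machines.** A *guessing machine* has finitely many real registers and a finite program. An instruction can assign to a register a rational polynomial of the registers, branch on a register's sign, guess an integer, or halt. Initially one register holds the input $\theta$ and the others hold zero. Such machines can carry out any Turing computation, since they include counter machines (Minsky, 1967).

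**Lemma 3 (Runs as solutions).** *For every guessing machine there is a system with $I=\mathbb R$, given by rational polynomials in $(x,u,\theta)$, such that for each real $\theta$ it is regular and its solutions are in bijection with the infinite runs on input $\theta$.*

*Proof.* We use functions of one variable $\xi$. The functions $\exp$, $\sin$ and $\cos$ are specified uniquely by their differential equations and initial values. The equations $\sin p=0$ and $p=3+e^{w_1}=4-e^{w_2}$ specify the constant $p=\pi$, with unique $w_1,w_2$. Put $S(\xi)=\sin\pi\xi$.

*Sequences.* Consider the equation
$$S^3g''=2\pi\cos(\pi\xi)\,g'.\tag{7}$$
On each interval $(n,n+1)$, it says that $g'=c_n\exp(-1/S^2)$. The constant $c_n$ is determined by $g(n+1)-g(n)$. All derivatives of $\exp(-1/S^2)$ tend to zero at the integers, so any choice of constants gives a smooth solution. Thus restriction to $\mathbb Z$ is a bijection from the solutions of (7) to real sequences, and all solutions are smooth.

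*Conditions at integers.* A smooth expression $T$ vanishes on $\mathbb Z$ exactly when $T=Sw$ for a continuous $w$. That $w$ is unique and smooth. We may therefore introduce unknown sequences and require identities between them for all $n\in\mathbb Z$.

*Runs.* Introduce sequences for the registers $R_i$ and the instruction indicators $\iota_l$, and write $X=(R,\iota)$. Introduce further sequences $\sigma,\epsilon_i,\omega_i,g$, and impose
$$\sigma(-1)=0,\qquad\sigma(0)=1,\qquad(n+1)\big(\sigma(n+1)-\sigma(n)\big)=0,$$
$$\epsilon_i^3=\epsilon_i,\qquad R_i=\epsilon_ie^{\omega_i},\qquad(1-\epsilon_i^2)\,\omega_i=0,$$
$$\sin(\pi g)=0,\qquad\Big(1-\sum_{l\text{ a guess}}\iota_l\Big)g=0.$$
The first line makes $\sigma$ the indicator of $n\ge0$. The second makes $\epsilon_i$ the sign of $R_i$ and determines $\omega_i$. The third makes $g$ an integer that vanishes except at guess instructions.

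One step of the machine is a rational polynomial map $\Phi(X,\epsilon,g)$, because the indicator of each sign is a polynomial on $\{-1,0,1\}$. Require $X(0)$ to be the initial configuration, and impose
$$(1-\sigma)X=0,\qquad\sigma(n)\big(X(n+1)-\Phi(X(n),\epsilon(n),g(n))\big)=0,\qquad\iota_{\rm halt}=0.$$
For $n<0$ all the sequences vanish. For $n\ge0$ they describe an infinite run, and each infinite run determines them uniquely. ∎

A *tree* is a set of finite integer sequences closed under taking prefixes. A *branch* is an infinite sequence all of whose prefixes lie in the tree. Suppose a machine can deterministically test membership in a tree $T_\theta$. Let it guess integers one at a time and halt when the guessed sequence is outside $T_\theta$. Lemma 3 then gives a regular system with
$$\{\text{solutions at }\theta\}\ \longleftrightarrow\ \{\text{branches of }T_\theta\}.\tag{8}$$

### A.3 Proof of Theorem 2

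In both parts we apply Theorem 1 with $I=\mathbb R$ and give $F$ a standard Gaussian input.

**Part 1.** Let $c(x)=e^{-1/x^2}$, with $c(0)=0$. Let $\chi$ be smooth, compactly supported in $(1,2)$, and equal to $1$ somewhere. For $b\in\{0,1\}^{\mathbb N}$, consider
$$c(x)u(x)=c(x)\sum_{i\ge0}b_i\,\chi(2^ix).$$
The $k$-th derivative of the sum is $O(|x|^{-k})$ near zero, so the right side is smooth.

Away from zero, $u$ must equal the sum. If $b$ has finitely many ones, this gives a unique solution, which is smooth. Otherwise the sum takes both values $0$ and $1$ arbitrarily near zero, and there is no solution. Theorem 1 gives an all-or-none model for each $b$, whose answer is "all" exactly when $b$ has infinitely many ones.

If $b$ and $b'$ agree at all indices below $i$, then $F_b=F_{b'}$ outside $\{0<x<2^{1-i}\}$. The law $\mu_b$ is therefore continuous in $b$ for total variation, and the family of laws is compact. For any test, each function $b\mapsto\mathbb E_{\mu_b}\delta_k$ is continuous.

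Consistency would make these functions converge pointwise to the indicator of the sequences with infinitely many ones. That indicator is nowhere continuous. This contradicts Baire's theorem that a pointwise limit of continuous real functions on a nonempty complete metric space has a point of continuity.

**Part 2.** Enumerate the finite integer sequences computably. Encode a tree $T$ by its membership bits $b_i$, and put $\theta(T)=\sum_{i\ge0}2b_i3^{-i-1}$. A machine can read a bit by comparing $\theta$ with $1/2$, and pass to the next by replacing $\theta$ with $3\theta-2b_i$.

By (8) and Theorem 1, we obtain one polynomial $F(z,\theta)$. Let $\theta$ range over the codes of trees with at most one branch.

Suppose a test is consistent on this family. The set
$$W=\{\theta\in\mathbb R:\mathbb E_\theta\delta_k\to0\}$$
is Borel, because integration against a fixed Gaussian measure preserves Borel measurability. It contains the codes of all trees with exactly one branch, and of no tree without branches. It is known that no Borel set separates these two classes, and we include the argument.

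Let $E\subseteq\{0,1\}^{\mathbb N}$ be Borel. There are a closed set $C\subseteq\mathbb Z^{\mathbb N}$ and a continuous bijection $g:C\to E$ (Kechris, 1995, Theorem 13.7). Put a finite sequence $\tau$ in $T(b)$ if some $p\in C$ extends $\tau$ and $g(p)$ agrees with $b$ in its first $|\tau|$ places.

Membership of $\tau$ depends on finitely many bits of $b$, so $b\mapsto\theta(T(b))$ is continuous. Since $C$ is closed and $g$ is continuous, the branches of $T(b)$ are exactly the elements of $g^{-1}(b)$. Hence $E$ is a continuous preimage of $W$.

All Borel subsets of $\{0,1\}^{\mathbb N}$ would then lie in one level of the Borel hierarchy. This is impossible, because that hierarchy is strict on every uncountable Polish space (Kechris, 1995, Theorem 22.4). ∎

### A.4 Proof of Theorem 3

**Part 1.** Let $T_e$ consist of the sequences $(k_0,\dots,k_{n-1})$ such that, for each $i<n$, Turing machine $e$ halts on input $i$ in exactly $k_i$ steps. Membership is decidable. The tree has one branch if machine $e$ halts on every input, and none otherwise.

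Apply (8) and Theorem 1, and put $F_e=F(\cdot,e)$. The answer is "none" exactly when machine $e$ is total. An eventually correct algorithm would express totality as "there is a stage after which every answer is none", which is a $\Sigma^0_2$ condition. But totality is $\Pi^0_2$-complete, and hence not $\Sigma^0_2$ (Rogers, 1967).

**Part 2.** There is an integer polynomial $P(e,\nu_1,\dots,\nu_k)$ for which it is undecidable, given $e$, whether a zero $\nu\in\mathbb N^k$ exists (Matiyasevich, 1993).

Take $I=(-\frac12,\frac12)$ and $\zeta_j=x_{2j-1}+\mathrm i\,x_{2j}$. Use two real unknowns for a complex function $U$, and use (5) to introduce its partial derivatives up to the required order. Impose the Cauchy–Riemann equations and the real and imaginary parts of
$$\prod_{j=1}^k(1-\zeta_j)\cdot P\big(e,\zeta_1\partial_{x_1},\dots,\zeta_k\partial_{x_{2k-1}}\big)U=1.\tag{9}$$

In any solution, $U$ is $C^1$ and therefore holomorphic, so the system is regular. Write $U=\sum_\nu U_\nu\zeta^\nu$ near zero. Equation (9) says that $P(e,\nu)U_\nu=1$ for every $\nu\in\mathbb N^k$.

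If $P(e,\cdot)$ has a zero, there is no solution. Otherwise $|U_\nu|=1/|P(e,\nu)|\le1$, so the series converges on the unit polydisc and solves the system. This solution is unique by the identity theorem. Theorem 1 now gives all-or-none models with an undecidable sharing problem.

For the bounds, divide (9) by $(1+e)^{\deg P}$ before constructing $F_e$. Then $F_e$ has bounded coefficients and bounded degree, and its affine left inverse does not depend on $e$.

On the cube, $|\zeta_j|<1/\sqrt2$. Together with $|U_\nu|\le1$, this bounds the derivatives of $U$ of each order uniformly in $e$. The integral formula for the remainder does the same for the auxiliary unknowns in (5). Hence the chart (4) has uniformly bounded image, and it and its inverse have uniformly bounded derivatives of each order. The same is trivially true of the identity chart.

Finally, in Step 6 choose $\varepsilon$ so small that the added polynomials and all their derivatives are at most $1$ in absolute value on the bounded domain. The stated bounds on $f_e$ follow from the chain rule and the fixed left inverse. ∎

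### A.5 Proof of Theorem 4

**Lower bound.** By Kleene's normal form theorem, there is a uniformly decidable sequence of trees $T_e$ such that $\{e:T_e\text{ has no branch}\}$ is $\Pi^1_1$-complete (Rogers, 1967, Chapter 16). By (8) and Theorem 1(2), there is one rational polynomial $F$ such that $F(\cdot,e)$ is identifiable exactly when $T_e$ has no branch.

**Upper bound.** A rational polynomial embedding $F$ fails to be identifiable exactly when some chart $y$ gives a pattern in a computable finite list. The list consists of the patterns that have no more ones than $B(J_F)$ and are not column permutations of it.

By polynomial approximation, every $C^2$ map $y:\mathbb R^d\to\mathbb R^d$ is the limit of rational polynomial maps $y^{(k)}$ with
$$\|y^{(k+1)}-y^{(k)}\|_{C^2([-k,k]^d)}\le2^{-k}.$$
Every such sequence defines a $C^2$ map, and it can be coded by an integer sequence. Being a valid code is arithmetical. So is each of the following conditions, since by continuity it can be tested at rational points:

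- On each cube $[-k,k]^d$, $|\det J_y|$ has a positive rational lower bound.
- For each $k$, $\|y(z)-y(z')\|$ has a positive rational lower bound over $z,z'\in[-k,k]^d$ with $\|z-z'\|>1/k$.
- The pattern of $J_F\operatorname{adj}(J_y)$ is in the list.

The first two conditions say that $y$ is an injective local diffeomorphism, that is, a chart. The matrix in the third has the same pattern as $J_{F\circ y^{-1}}$. Non-identifiability therefore asserts the existence of an integer sequence with an arithmetical property, so identifiability is $\Pi^1_1$. ∎

## Appendix B: Supplementary Discussion

**One agent causes the difficulty.** Call an agent *self-determining* if its Jacobian block everywhere has rank equal to the number of thoughts it holds. Two such agents share exactly $\rho_1+\rho_2-\rho_{12}$ thoughts, where $\rho_1,\rho_2,\rho_{12}$ are the ranks of their separate and stacked blocks. These ranks do not depend on the chart. Sharing between self-determining agents can therefore be read off any polynomial parametrization by linear algebra at one point.

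Agents 1 and 3 in our construction are self-determining, so a single exception suffices for undecidability. The exception is relevant to communication. THOUGHTCOMM, the method of Zheng et al. (2025), sends each agent the thoughts that it holds. For a self-determining agent, these are already locally a function of its own state.

**Private thoughts.** In Example 1, take anchor blocks with $N\ge7$ and $u(z_2)=z_2$. By Lemma 1, both the original and the shifted chart are sparsest. The spanning condition holds, and there is no cancellation between the two charts. Yet $z_1=y_1+y_2$ depends on two of the three estimated thoughts, whereas Theorem 2 of Zheng et al. (2025) requires two of its three partial derivatives to vanish. That theorem therefore needs an exception allowing private thoughts to mix with shared ones. The example does not affect their theorems on shared thoughts and on structure.
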